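# OPTIMAL DETERMINISTIC UZAWA METHODS FOR CONVEX OPTIMIZATION OVER BOUNDED SETS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study linearly constrained convex minimization over a bounded set when the objective is accessible only through minimizers of the Lagrangian function. Let $M$ bound the constraint residual on this set and let $R$ bound the norm of an optimal multiplier. For a $\sigma$-strongly convex objective and a constraint matrix $A$, accelerated methods reach a KKT residual $\epsilon$ with $O(\sqrt{LR/\epsilon})$ minimizations, where $L=\|A\|^2/\sigma$. We prove that if $\epsilon\le M/180$ and $\kappa:=LR\epsilon^3/M^4\ge1$, then the dimension-free complexity of deterministic methods is $\Theta(M^2\epsilon^{-2}\log^2(2\kappa))$. The modulus thus enters through exactly the square of a logarithm. The optimal method needs neither $\sigma$ nor function values. Without strong convexity, if an error $0<\delta\le\epsilon R/20$ is allowed in the optimality and complementarity conditions, the complexity is $\Theta(M^2\epsilon^{-2}\log^2(\epsilon R/\delta))$. As a consequence, we determine the deterministic dimension-free complexity of finding Goldstein stationary points of Lipschitz convex functions for small tolerances and radii.

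## 1. Introduction

We are concerned with the convex minimization model

$$\min\{f(x): Ax=(\text{or}\le)\ b,\ x\in\mathcal X\},\tag{1.1}$$

where $f:\Re^n\to\Re$ is convex, $A\in\Re^{m\times n}$, and $\mathcal X$ is convex and compact. For equality constraints let $\Lambda=\Re^m$ and $\mathcal S=\{0\}$; for inequality constraints let $\Lambda=\mathcal S=\Re^m_+$. The Lagrangian and dual functions are

$$\mathcal L(x,\lambda)=f(x)+\lambda^\top(Ax-b),\qquad G(\lambda)=\min_{x\in\mathcal X}\mathcal L(x,\lambda).$$

All norms are Euclidean. Throughout, we assume that $\mathcal L$ has a saddle point $(x^*,\lambda^*)$ on $\mathcal X\times\Lambda$, and that we know numbers $M,R>0$ with

$$\|Ax-b\|\le M\quad\forall x\in\mathcal X,\qquad \|\lambda^*\|\le R.\tag{1.2}$$

The Uzawa method [2] treats $f$ as a black box: it proposes a multiplier $\lambda$ and receives a minimizer $x(\lambda)$ of $\mathcal L(\cdot,\lambda)$ over $\mathcal X$. We refer to this operation as a *call*. Tao and Yuan [18] considered a strongly convex $f$ whose modulus $\sigma$ is unknown. They obtained accelerated Uzawa methods that use no function values and reduce the dual error at the rate $O(LR^2/k^2)$, where $L=\|A\|^2/\sigma$.

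An unknown modulus may be very small. This is the case when a quadratic term is added only to make $f$ strongly convex, as in the linearized Bregman scheme that motivates [18]. We therefore ask how the number of calls must depend on $\sigma$.

For $w=(x,s,\lambda)\in\mathcal X\times\mathcal S\times\Lambda$, define

$$u(w)=b-Ax-s,\qquad \operatorname{gap}(w)=\mathcal L(x,\lambda)-G(\lambda)+\lambda^\top s\ge0 .$$

We call $w$ an *$(\epsilon,\delta)$-saddle point* if $\|u(w)\|\le\epsilon$ and $\operatorname{gap}(w)\le\delta$. When $\delta=0$, the pair $(x,\lambda)$ is an exact primal-dual solution of (1.1) with $b$ perturbed by at most $\epsilon$. In economic terms, $\lambda$ is a price vector at which the actual demand clears the market up to $\epsilon$.

Subgradient methods with averaging find an $(\epsilon,\epsilon R)$-saddle point with $O(M^2/\epsilon^2)$ calls. For $\delta=0$ and a general convex $f$, no finite number of calls suffices [11]. For $\delta=0$ and a strongly convex $f$, accelerated methods need $O(\sqrt{LR/\epsilon})$ calls [10, 12], which is optimal if $M$ is unrestricted [14].

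The closest work to ours is the recursive regularization of Allen-Zhu [1]; see also [4, 5]. Foster et al. [6] used it to show that the sample complexity of finding small gradients in stochastic convex optimization depends on $L$ through at most the cube of a logarithm. The idea that a polylogarithmic dependence is possible is thus due to these works. The lower bound in [6] contains one logarithm, which comes from noise. For exact oracles and bounded gradients, the lower bounds known to us give the order $M^2/\epsilon^2$ and a single logarithm separately, not their product; see [11].

Our main purpose is to determine the exact order. By *complexity* we mean the least number of calls with which a deterministic method solves all instances of all dimensions. Other computation is not counted. Let $0<\epsilon\le M/180$. For convex $f$ and $0<\delta\le\epsilon R/20$, we show that the complexity of finding an $(\epsilon,\delta)$-saddle point is

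$$\Theta\Big(\frac{M^2}{\epsilon^2}\log^2\frac{\epsilon R}{\delta}\Big).\tag{1.3}$$

For strongly convex $f$ with $\|A\|^2/\sigma\le L$, assume also $\epsilon\le LR/180^4$, and put $\kappa=LR\epsilon^3/M^4$. The complexity of finding an $(\epsilon,0)$-saddle point is then

$$\Theta\Big(\frac{M^2}{\epsilon^2}\sqrt\kappa\Big)\ \text{ if }\kappa\le1,\qquad \Theta\Big(\frac{M^2}{\epsilon^2}\log^2(2\kappa)\Big)\ \text{ if }\kappa\ge1.\tag{1.4}$$

All hidden constants are absolute. Since $M^2\epsilon^{-2}\sqrt\kappa=\sqrt{LR/\epsilon}$, the accelerated rate is optimal only as long as $\kappa=O(1)$.

Section 2 collects some preliminary results. Sections 3 and 4 prove the upper bounds in (1.3) and (1.4), and Section 5 proves both lower bounds. Section 6 applies them to stationary points of convex functions, and Section 7 concludes.

## 2. Preliminaries

We write $g(\lambda)=b-Ax(\lambda)$, which is a subgradient of $-G$ at $\lambda$. We denote the indicator function of $\Lambda$ by $\iota_\Lambda$, and set $t_+=\max\{t,0\}$. For a convex function $\phi$, let

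$$\partial_\delta\phi(\lambda)=\{v:\phi(\mu)\ge\phi(\lambda)+v^\top(\mu-\lambda)-\delta\ \ \forall\mu\}.$$

**Lemma 2.1.** *If $f$ is strongly convex with modulus $\sigma$, then $g=-\nabla G$ is Lipschitz continuous on $\Re^m$ with constant $\|A\|^2/\sigma$.*

*Proof.* See [17, Theorem 1]. □

**Lemma 2.2.** *Let $F=F_1+F_2$ have a minimizer $\lambda'$, where $F_1$ is convex with an $L$-Lipschitz gradient and $F_2$ is closed, proper and convex. Starting from $\lambda$, $k$ steps of FISTA followed by $k$ steps of FISTA-G, both with step size $1/L$, use $O(k)$ gradients of $F_1$ and proximal steps of $F_2$. They produce $\hat\lambda$ with*

$$\operatorname{dist}(0,\partial F(\hat\lambda))\le C_0L\|\lambda-\lambda'\|/k^2,$$

*where $C_0$ is an absolute constant.*

*Proof.* See [12]. □

**Lemma 2.3.** *Let $\phi:\Re^m\to\Re$ be convex and let $r>0$.*

1) *Let $\phi=\max_t\psi_t+\eta\|\cdot\|$ with $\eta\ge0$ and finitely many affine $\psi_t$. Each element of $\partial_\delta\phi(\lambda)$ is within distance $\eta$ of a convex combination $\sum_t\alpha_t\nabla\psi_t$ such that $\sum_t\alpha_t\psi_t(\lambda)\ge\max_t\psi_t(\lambda)-\delta$.*
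2) *If $\phi$ is $M$-Lipschitz and $\|\mu-\lambda\|\le r$, then $\partial\phi(\mu)\subseteq\partial_{2Mr}\phi(\lambda)$.*
3) *If $u\in\partial_\delta\phi(\lambda)$, there are $\mu$ and $v\in\partial\phi(\mu)$ with $\|\mu-\lambda\|\le r$ and $\|v-u\|\le\delta/r$.*

*Proof.* Part 1) follows from the sum and maximum rules in [9, Chapter XI]. Part 2) is immediate from the definition. Part 3) is proved in [3]. □

**Lemma 2.4.** *Let $w=(x,s,\lambda)\in\mathcal X\times\mathcal S\times\Lambda$ and $u=u(w)$. For all $\mu\in\Lambda$,*

$$G(\mu)\le G(\lambda)-u^\top(\mu-\lambda)+\operatorname{gap}(w),\tag{2.1}$$

$$(g(\mu)-u)^\top(\mu-\lambda)\ge-\operatorname{gap}(w).\tag{2.2}$$

*Moreover, $-R\|u\|\le f(x)-f(x^*)\le\|\lambda\|\|u\|+\operatorname{gap}(w)$.*

*Proof.* By definition, $f(x)=G(\lambda)+\lambda^\top u+\operatorname{gap}(w)$. Since $\mu^\top s\ge0$, we also have $G(\mu)\le f(x)-\mu^\top u$. These two relations give (2.1). Together with $G(\lambda)\le G(\lambda^*)=f(x^*)$, they give the last assertion. Adding $G(\lambda)\le G(\mu)+g(\mu)^\top(\mu-\lambda)$ to (2.1) yields (2.2). □

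## 3. A multistage Uzawa method with a squared logarithmic complexity

In this section $f$ is merely convex. The method works in stages. Each stage halves a bound on the gap and changes the residual $u$ by a small vector that is almost orthogonal to $u$. To obtain this orthogonality, the stage searches a cylinder that is long in the direction of $u$.

### 3.1. One stage

> **Algorithm 1: A localization stage**
>
> **Input.** $\lambda\in\Lambda$, a vector $u$ with $\|u\|\le M$, and $r,r',\Delta>0$.
>
> **Initialization.** Choose a unit vector $a$ with $u=\|u\|a$. Define $\xi(\mu)=a^\top(\mu-\lambda)$ and $y(\mu)=\mu-\lambda-\xi(\mu)a$. Set
> $$\mathcal C=\{\mu:\|y(\mu)\|\le r,\ |\xi(\mu)|\le r'\},\qquad\Omega_1=\mathcal C\cap\Lambda,\qquad\tau=\Delta^2/(100M^2).$$
>
> **Step $t$.** Compute $\chi_t=\min_{\mu\in\Omega_t}\|y(\mu)\|^2$, and let
> $$\Omega_t'=\{\mu\in\Omega_t:\|y(\mu)\|^2\le\chi_t+\tau\},\qquad I_t=\xi(\Omega'_t).$$
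> Choose $\mu^t\in\Omega'_t$ such that $\xi(\mu^t)$ is the midpoint of the interval $I_t$. Make a call at $\mu^t$, and set $h^t=g(\mu^t)-u$ and
> $$\Omega_{t+1}=\{\mu\in\Omega_t:(h^t)^\top(\mu^t-\mu)\ge\Delta\}.\tag{3.1}$$
>
> **Output.** When $\Omega_{T+1}=\emptyset$, find convex weights $\alpha_1,\dots,\alpha_T$ and $s\in\mathcal S$ with
> $$\sum_t\alpha_t(h^t)^\top(\mu^t-\mu)+s^\top\mu\le\Delta\quad\forall\mu\in\mathcal C.\tag{3.2}$$
> Return $w^+=\big(\sum_t\alpha_tx(\mu^t),\ s,\ \sum_t\alpha_t\mu^t\big)$.

*Remark 3.1.* The cuts (3.1) are of the kind used in level methods [13], and (3.2) is an accuracy certificate in the sense of [15]. All auxiliary problems are second-order cone programs that do not involve $f$. The midpoint rule ensures that the length $r'$ costs only an additive logarithm, as we now show.

**Lemma 3.1.** *Algorithm 1 stops after*

$$T\le1+800\frac{M^2r^2}{\Delta^2}+4\Big(\log\frac{8Mr'}{\Delta}\Big)_+$$

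*calls.*

*Proof.* Let $D_t=\max\{|I_t|,\Delta/(4M)\}$ and $\Psi_t=2\chi_t/\tau-\log D_t$. We claim that $\Psi_{t+1}\ge\Psi_t+1/4$ whenever $\Omega_{t+1}\ne\emptyset$.

Write $\chi_{t+1}=\chi_t+\theta\tau$ with $\theta\ge0$, and let $\nu\in\Omega_t$ attain $\chi_t$. For $\mu\in\Omega'_{t+1}$, convexity gives $\nu+(\mu-\nu)/(1+\theta)\in\Omega'_t$. Hence

$$I_{t+1}\subseteq\xi(\nu)+(1+\theta)(I_t-\xi(\nu)),\qquad\xi(\nu)\in I_t.\tag{3.3}$$

If $\theta>1/4$, it follows that $\Psi_{t+1}-\Psi_t\ge2\theta-\log(1+\theta)>1/4$.

Now let $\theta\le1/4$. Since $y(\nu)$ is the point of least norm in the convex set $y(\Omega_t)$, we have $\|y(\mu)-y(\nu)\|^2\le\|y(\mu)\|^2-\chi_t$ on $\Omega_t$. For $\mu\in\Omega'_{t+1}$ this gives

$$\|y(\mu)-y(\mu^t)\|\le\big(1+\sqrt{5/4}\big)\sqrt\tau\le\Delta/(4M).$$

Using (3.1) and $\|h^t\|\le2M$, we get $(a^\top h^t)(\xi(\mu^t)-\xi(\mu))\ge\Delta/2$. So $I_{t+1}$ lies on one side of the midpoint of $I_t$, at distance at least $\Delta/(4M)$ from it. By (3.3), every point of $I_{t+1}$ is within $\frac34|I_t|$ of this midpoint. Thus $D_{t+1}\le\frac34D_t$, and the claim follows from $\log(4/3)>1/4$.

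Finally, $0\le\chi_t\le r^2$ and $D_1/D_t\le\max\{1,8Mr'/\Delta\}$. Summing the claim over $t$ proves the lemma. □

**Lemma 3.2.** *The output of Algorithm 1 is well defined and satisfies $\operatorname{gap}(w^+)\le\Delta$. For every triple $w'=(x',s',\lambda')\in\mathcal X\times\mathcal S\times\Lambda$ with $u(w')=u$,*

$$(u(w^+)-u)^\top(\lambda'-\mu)\le\Delta+\operatorname{gap}(w')\quad\forall\mu\in\mathcal C.\tag{3.4}$$

*Proof.* Consider the infimum over $(\alpha,s)$ of the left side of (3.2). It is $-\infty$ if $\mu\notin\Lambda$, and otherwise it is $\min_t(h^t)^\top(\mu^t-\mu)$. Since $\Omega_{T+1}=\emptyset$, its maximum over the compact set $\mathcal C$ is less than $\Delta$. The minimax theorem therefore provides $(\alpha,s)$ satisfying (3.2).

Let $\bar x$ and $\bar\mu$ be the two averages in $w^+$. We have $f(x(\mu^t))=G(\mu^t)+g(\mu^t)^\top\mu^t$. Convexity of $f$ and concavity of $G$ give $f(\bar x)\le G(\bar\mu)+\sum_t\alpha_tg(\mu^t)^\top\mu^t$. Since $u(w^+)=\sum_t\alpha_tg(\mu^t)-s$, we obtain

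$$\operatorname{gap}(w^+)\le\sum_t\alpha_tg(\mu^t)^\top(\mu^t-\bar\mu)+s^\top\bar\mu.$$

The right side equals the left side of (3.2) at $\mu=\bar\mu\in\mathcal C$, so it is at most $\Delta$.

For general $\mu$, the left side of (3.2) equals

$$\sum_t\alpha_t(h^t)^\top(\mu^t-\lambda')+s^\top\lambda'+(u(w^+)-u)^\top(\lambda'-\mu).$$

The first term is at least $-\operatorname{gap}(w')$ by (2.2), and the second is nonnegative. This proves (3.4). □

### 3.2. The multistage scheme

> **Algorithm 2: A multistage Uzawa method for (1.1)**
>
> **Input.** $\epsilon\in(0,M]$ and an integer $J\ge1$. Set $\Delta_j=2^{-j}\epsilon R/(2J)$.
>
> **Step 0.** Obtain $w^0$ from Algorithm 1 with $\lambda=0$, $u=0$, $r=r'=2R$ and $\Delta=\Delta_0$.
>
> **Step $j$** $(1\le j\le J)$. Let $\lambda^{j-1}$ be the multiplier in $w^{j-1}$. Obtain $w^j$ from Algorithm 1 with
> $$\lambda=\lambda^{j-1},\quad u=u(w^{j-1}),\quad r=6\sqrt J\Delta_j/\epsilon,\quad r'=12J\Delta_j/\epsilon,\quad\Delta=\Delta_j.$$

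**Theorem 3.1.** *Let $f$ be convex and let (1.2) hold. Algorithm 2 makes $O(J^2M^2/\epsilon^2)$ calls. Its output $w^J$ is an $(\epsilon,2^{-J}\epsilon R)$-saddle point with $\|\lambda^J\|\le12R$.*

*Proof.* Write $u^j=u(w^j)$. We show by induction that

$$\operatorname{gap}(w^j)\le\Delta_j,\qquad\|u^j\|^2\le\frac{\epsilon^2}4+\frac{3j\epsilon^2}{4J}\le\epsilon^2.$$

The second inequality makes the input of the next stage admissible, and the first always follows from Lemma 3.2.

In Step 0, $\mathcal C$ contains the ball of radius $R$ about $\lambda^*$. The triple $w'=(x^*,b-Ax^*,\lambda^*)$ has zero residual and zero gap. So (3.4) gives $\|u^0\|\le\Delta_0/R\le\epsilon/2$.

In Step $j$, apply (3.4) with $w'=w^{j-1}$, for which the right side is at most $3\Delta_j$. The cylinder contains the ball of radius $r$ about $\lambda^{j-1}$ and the points $\lambda^{j-1}\pm r'a$. Therefore

$$\|u^j-u^{j-1}\|\le\frac{\epsilon}{2\sqrt J},\qquad|a^\top(u^j-u^{j-1})|\le\frac{\epsilon}{4J}.$$

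Since $u^{j-1}=\|u^{j-1}\|a$ and $\|u^{j-1}\|\le\epsilon$, we get

$$\|u^j\|^2\le\|u^{j-1}\|^2+\frac{\epsilon^2}{2J}+\frac{\epsilon^2}{4J},$$

which completes the induction.

Next, $\|\lambda^0\|\le3R$ and $\|\lambda^j-\lambda^{j-1}\|\le r+r'\le9\cdot2^{-j}R$, so $\|\lambda^J\|\le12R$. By Lemma 3.1, Step 0 makes $O(J^2M^2/\epsilon^2)$ calls and each later step makes $O(JM^2/\epsilon^2)$. □

Taking $J=\lceil\log_2(\epsilon R/\delta)\rceil$ gives the upper bound in (1.3).

*Remark 3.2.* With balls in place of cylinders, the changes of the residual could add up linearly. Each would have to be $O(\epsilon/J)$, and the analysis would give $O(J^3M^2/\epsilon^2)$ calls. This corresponds to the cube in [1, 6].

## 4. An accelerated method for an unknown strong convexity modulus

Now let $f$ be strongly convex with $\|A\|^2/\sigma\le L$. Define the KKT residual

$$\operatorname{res}(\lambda)=\min\{\|g(\lambda)-s\|:s\in\mathcal S,\ s^\top\lambda=0\}=\operatorname{dist}\big(0,\partial(-G+\iota_\Lambda)(\lambda)\big).$$

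It can be evaluated with one call. If $\operatorname{res}(\lambda)\le\epsilon$, then $(x(\lambda),s,\lambda)$ is an $(\epsilon,0)$-saddle point for the minimizing $s$.

Lemma 2.2, applied to $-G+\iota_\Lambda$, gives the known upper bound in (1.4) for $\kappa\le1$. For $\kappa\ge1$, we first reduce the gap by Algorithm 2 and accelerate only at the end.

> **Algorithm 3: An accelerated multistage Uzawa method**
>
> For $J=1,2,4,\dots$ do the following.
>
> - Run Algorithm 2 with input $(\epsilon/4,J)$. Let $\lambda$ and $u$ be the multiplier and residual of its output.
> - Set $\omega=2^J\epsilon/(32R)$ and $L_J=2^JM^4/(32C_0R\epsilon^3)$. Starting from $\lambda$, apply the method of Lemma 2.2 with step size $1/L_J$ and $k=\lceil M^2/\epsilon^2\rceil$ to
> $$F_1=-G,\qquad F_2(\mu)=\iota_\Lambda(\mu)-u^\top\mu+\tfrac\omega2\|\mu-\lambda\|^2.$$
> - Stop if the result $\hat\lambda$ satisfies $\operatorname{res}(\hat\lambda)\le\epsilon$ and $\|\hat\lambda\|\le20R$.

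**Theorem 4.1.** *Let (1.2) hold, let $f$ be strongly convex with $\|A\|^2/\sigma\le L$, and let $0<\epsilon\le M$. Algorithm 3 uses neither $\sigma$, $L$ nor function values. It finds an $(\epsilon,0)$-saddle point with*

$$O\Big(\frac{M^2}{\epsilon^2}\log^2\Big(2+\frac{LR\epsilon^3}{M^4}\Big)\Big)$$

*calls. Moreover, $|f(x(\hat\lambda))-f(x^*)|\le20R\epsilon$.*

*Proof.* Suppose that $2^J\ge32C_0\kappa$, that is, $L_J\ge L$. Let $\lambda'$ minimize $F=F_1+F_2$. From $F(\lambda')\le F(\lambda)$, (2.1) and Theorem 3.1, we get $\frac\omega2\|\lambda'-\lambda\|^2\le2^{-J}\epsilon R$. Thus

$$\|\lambda'-\lambda\|\le8\cdot2^{-J}R=\epsilon/(4\omega).$$

Lemma 2.2 gives $\operatorname{dist}(0,\partial F(\hat\lambda))\le\epsilon/4$. Since $F$ is $\omega$-strongly convex, this implies $\|\hat\lambda-\lambda'\|\le\epsilon/(4\omega)$. Consequently,

$$\operatorname{res}(\hat\lambda)\le\frac\epsilon4+\|u\|+\omega\|\hat\lambda-\lambda\|\le\epsilon,\qquad\|\hat\lambda\|\le12R+16\cdot2^{-J}R\le20R.$$

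So the algorithm stops at some $J=O(\log(2+\kappa))$. A round costs $O(J^2M^2/\epsilon^2)$ calls, and these bounds form a geometric series. The last assertion follows from Lemma 2.4. □

## 5. Matching lower bounds for deterministic methods

We use a resisting oracle with affine pieces [16], followed by local smoothing as in [8]. The new ingredient is the choice of the pieces.

The slopes have $J$ blocks of coordinates, called *levels*, which act on geometrically decreasing scales. A sum of $J$ independent hard functions would not suffice, because one call could make full progress on all of them. We therefore couple the levels. When mass is concentrated in coarse levels, a penalty makes new coordinates in finer levels unprofitable. The penalty varies so slowly with position that spreading the coarse mass does not pay.

### 5.1. A concave function coupling the levels

Fix integers $J\ge1$ and $K\ge J^2$, and put

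$$N=20K,\qquad\eta=\frac{J^{3/2}}{16\sqrt N},\qquad\gamma=8^{-J}NJ.$$

Note that $\eta\le\sqrt J/71$. Let $\Pi=[0,1]^{J\times N}$. For $z\in\Pi$, the row $z_j=(z_{j,1},\dots,z_{j,N})$ is its $j$th level.

For integers $h\ge1$, let $W_h=2N4^{-h}$. We measure the concentration of $q\in[0,1]^N$ by

$$Q_h(q)=\max_{0\le i_0\le i_1\le N}\Big\{\sum_{i=i_0+1}^{i_1}\Big(q_i-\frac12\Big)+\sum_{i=i_1+1}^N\Big(1-\frac{i-i_1}{W_h}\Big)_+q_i\Big\}.$$

**Lemma 5.1.** *The function $Q_h$ is convex and nonnegative, and has the following properties.*

1) *Increasing one entry by $t\ge0$ changes $Q_h$ by an amount in $[0,t]$.*
2) *Moving mass $t\ge0$ from position $i+1$ to position $i$ increases $Q_h$ by at most $t/W_h$.*
3) *If $q$ has $c$ consecutive entries equal to $1$, then $Q_h(q)\ge c/2$.*
4) *$Q_h(q)\le\frac12\|q\|^2+2^{-h}\sqrt N\|q\|$.*

*Proof.* Each affine function in the maximum has coefficients in $[0,1]$, and these decrease by at most $1/W_h$ from one position to the next. This gives convexity, 1) and 2). Nonnegativity follows by taking $i_0=i_1$, and 3) by taking the first sum over the given entries. For 4), use $q_i-\frac12\le\frac12q_i^2$ in the first sum. In the second, use the Cauchy–Schwarz inequality and $\sum_{i\ge1}(1-i/W_h)_+^2\le W_h/3\le N4^{-h}$. □

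For $z\in\Pi$, define

$$B_j(z)=\sum_iz_{j,i}+\sum_{l<j}Q_{j-l}(z_l),$$

$$V(z)=\sum_{j=1}^J8^{-j}\Big\{\sum_i(2N-i)z_{j,i}-2N\big(B_j(z)-2J\big)_+\Big\}.\tag{5.1}$$

The function $V$ is concave and $V(0)=0$. Since $B_j(z)\ge\sum_iz_{j,i}$, each bracket in (5.1) is at most $4NJ$. Hence $V\le\frac47NJ$.

Call a set $Z$ of index pairs *initial* if, in each level, it consists of the first few positions (possibly none). The first lemma below limits the information obtained from one call. The second shows that a short vector is never nearly optimal.

**Lemma 5.2.** *Let $Z$ be initial and let $p$ be supported on $Z$. Let $z$ solve*

$$\max\{\langle p,z\rangle+V(z):z\in\Pi,\ \|z|_Z\|^2\le J\}.\tag{5.2}$$

*Then $Z\cup\operatorname{supp}z$ is initial and has at most $|Z|+5J$ elements. In particular, $\|z\|^2\le6J$.*

*Proof.* Changes outside $Z$ affect neither $\langle p,z\rangle$ nor the norm constraint.

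Suppose that $(l,i)\notin Z$, $z_{l,i}<1$ and $z_{l,i+1}>0$. Move a small mass $t$ from $(l,i+1)$ to $(l,i)$. The linear part of $V$ increases by $8^{-l}t$. The quantities $B_j$ with $j\le l$ do not change. By Lemma 5.1 2), the other penalties increase by at most

$$\sum_{h=1}^{J-l}8^{-l-h}\frac{2Nt}{W_h}=8^{-l}t\sum_{h=1}^{J-l}2^{-h}<8^{-l}t.$$

This contradicts optimality. So the entries of level $l$ outside $Z$ consist of some number $c_l$ of ones, then at most one fractional entry, then zeros. In particular, $Z\cup\operatorname{supp}z$ is initial.

If $z$ vanishes outside $Z$, we are done. Otherwise, let $j$ be the largest level with a nonzero entry outside $Z$. Suppose that $B_j(z)>2J$, and decrease that entry by a small $t$. The linear part loses less than $2N8^{-j}t$, the $j$th penalty falls by $2N8^{-j}t$, and no other penalty grows. This again contradicts optimality.

Therefore, by Lemma 5.1 3),

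$$\tfrac12\sum_{l\le j}c_l\le B_j(z)\le2J.$$

There are thus at most $4J$ ones and $J$ fractional entries outside $Z$. □

**Lemma 5.3.** *Let $|Z|\le5JK$, and let $z\in\Pi$ be supported on $Z$ with $\|z\|\le2\eta$. There is $z'\in\Pi$ with $z'|_Z=z|_Z$ and $V(z')\ge V(z)+\frac57\gamma$.*

*Proof.* At least $J/2$ levels contain at most $10K=N/2$ elements of $Z$. Each of these has at least $J$ positions outside $Z$.

Put $E_j=\sum_{l\le j}2^{l-j}\|z_l\|$. Then $\sum_jE_j\le2\sqrt J\|z\|$, so one of the levels just mentioned satisfies

$$E_j\le4\|z\|/\sqrt J\le J/(2\sqrt N).$$

For this level, Lemma 5.1 4) and $\|z\|^2\le4\eta^2\le J$ give

$$B_j(z)\le\tfrac12\|z\|^2+\sqrt NE_j\le J.$$

Obtain $z'$ by placing ones at $J$ positions of level $j$ outside $Z$. The linear part of $V$ increases by at least $8^{-j}NJ$. The $j$th penalty remains zero, and the preceding ones do not change. By Lemma 5.1 1), the later ones increase by at most $\sum_{l>j}8^{-l}2NJ\le\frac278^{-j}NJ$. The net increase is at least $\frac578^{-j}NJ\ge\frac57\gamma$. □

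### 5.2. The resisting oracle

**Lemma 5.4.** *Let $0<\epsilon\le M/180$ and let $J\ge1$ be an integer. Put*

$$K=\Big\lfloor\Big(\frac{JM}{180\epsilon}\Big)^2\Big\rfloor,\qquad\delta_J=\frac25\,8^{-J}\epsilon R,\qquad\rho_J=\frac{8^{-J}\epsilon R}{8KM},$$

*and let $m\ge6JK$. Suppose that a deterministic rule chooses $\lambda^1,\dots,\lambda^K\in\Re^m$, and that after each choice it is told the restriction of $\phi$ to the ball of radius $\rho_J$ about that point.*

*Then there is a convex $M$-Lipschitz function $\phi$, with a minimizer of norm at most $R$, such that no $\partial_{\delta_J}\phi(\lambda^t)$ contains a vector of norm at most $\epsilon$.*

*Proof.* We have $K\ge J^2$, so Section 5.1 applies. By rescaling the argument and the values of $\phi$, we may assume that $M=\frac52\sqrt J$ and $R=NJ/\eta$. Put $\zeta=\gamma/(4K)$. The definition of $K$ gives $\epsilon\le J^{3/2}/(72\sqrt K)\le\eta$. Hence

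$$\epsilon R\le NJ,\qquad\delta_J\le\tfrac25\gamma,\qquad\rho_J\le\zeta/(2M).$$

*Construction.* We build initial sets $\emptyset=Z_0\subseteq Z_1\subseteq\cdots$ and orthonormal vectors $e_{j,i}\in\Re^m$ indexed by their elements. When $\lambda^t$ is presented, put $p^t_{j,i}=e_{j,i}^\top\lambda^t$ on $Z_{t-1}$ and $p^t_{j,i}=0$ elsewhere. Let $z^t$ solve (5.2) for $(Z_{t-1},p^t)$, let $V_t$ be the optimal value, and set $Z_t=Z_{t-1}\cup\operatorname{supp}z^t$.

Choose the new vectors $e_{j,i}$ orthogonal to $\lambda^1,\dots,\lambda^t$. This is possible because $|Z_K|\le5JK$ by Lemma 5.2. Define

$$\psi_t(\lambda)=\sum_{(j,i)\in Z_t}z^t_{j,i}\,e_{j,i}^\top\lambda+V(z^t)-t\zeta,$$

and answer according to the function $\max_{k\le t}\psi_k+\eta\|\cdot\|$. At the end, put $z^{K+1}=0$, $\psi_{K+1}\equiv-(K+1)\zeta$ and

$$\phi=\max_{k\le K+1}\psi_k+\eta\|\cdot\|.$$

This function is Lipschitz with constant $\sqrt{6J}+\eta\le M$. Also, $\phi(0)\le\frac47NJ$ and $\phi(\lambda)\ge\eta\|\lambda\|-NJ/16$. So it has a minimizer of norm at most $R$.

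*Consistency.* Every vector $e_{j,i}$ with $(j,i)\notin Z_{t-1}$ is orthogonal to $\lambda^t$. Therefore

$$\psi_k(\lambda^t)=\langle p^t,z^k\rangle+V(z^k)-k\zeta\qquad(k\le K+1,\ t\le K).\tag{5.3}$$

For $k>t$, the array $z^k$ is feasible in round $t$, since $Z_{t-1}\subseteq Z_{k-1}$. Thus $\psi_k(\lambda^t)\le\psi_t(\lambda^t)-\zeta$. Both functions are $M$-Lipschitz, so $\psi_k\le\psi_t$ on the ball of radius $\rho_J$ about $\lambda^t$. All answers therefore agree with $\phi$.

*Absence of short subgradients.* Suppose that $\partial_{\delta_J}\phi(\lambda^t)$ contains a vector of norm at most $\epsilon$. By Lemma 2.3 1), there are convex weights $\alpha_k$ such that $z=\sum_k\alpha_kz^k$ satisfies $\|z\|\le\epsilon+\eta\le2\eta$ and

$$\sum_k\alpha_k\psi_k(\lambda^t)\ge\psi_t(\lambda^t)-\delta_J\ge V_t-\tfrac14\gamma-\tfrac25\gamma.$$

By (5.3) and the concavity of $V$, it follows that $\langle p^t,z\rangle+V(z)\ge V_t-\frac{13}{20}\gamma$.

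Apply Lemma 5.3 with $Z=Z_K$. The resulting $z'$ agrees with $z$ on $Z_{t-1}$, and $\|z\|^2\le J$, so $z'$ is feasible in round $t$. Its objective value is at least $V_t+(\frac57-\frac{13}{20})\gamma>V_t$, a contradiction. □

### 5.3. Lower bounds for the model (1.1)

**Theorem 5.1.** *There is an absolute constant $c>0$ with the following properties. Let $0<\epsilon\le M/180$, and consider instances of (1.1) that have equality constraints, satisfy (1.2), and have sufficiently large dimension.*

1) *If $0<\delta\le\epsilon R/20$, every deterministic method needs at least $cM^2\epsilon^{-2}\log^2(\epsilon R/\delta)$ calls to find an $(\epsilon,\delta)$-saddle point on some instance.*
2) *Let $\epsilon\le LR/180^4$ and $\kappa=LR\epsilon^3/M^4$. On some strongly convex instance with $\|A\|^2/\sigma=L$, every deterministic method needs at least $cM^2\epsilon^{-2}\log^2(2\kappa)$ calls to find an $(\epsilon,0)$-saddle point if $\kappa\ge1$, and at least $cM^2\epsilon^{-2}\sqrt\kappa$ calls if $\kappa\le1$.*

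*The instance may depend on the method. The bounds hold even if each call also returns $G(\lambda)$.*

*Proof.* Take $A=I$, $b=0$ and $\mathcal X=\{x:\|x\|\le M\}$. Given a convex $M$-Lipschitz function $\phi$, a modulus $\sigma\ge0$ and a radius $H$, let

$$f(x)=\max_{\|\mu\|\le H}\{-\mu^\top x-\phi(\mu)\}+\frac\sigma2\|x\|^2.$$

For $\|\lambda\|\le H-\sigma M$, choose $\mu$ and $v\in\partial\phi(\mu)$ with $\mu=\lambda-\sigma v$. If $\sigma>0$, then $\mu$ is the proximal point of $\lambda$. If $\sigma=0$, take the subgradient of least norm.

The point $\mu$ attains the maximum in $f(-v)$, so $-\lambda\in\partial f(-v)$. Hence we may take

$$x(\lambda)=-v,\qquad\text{and then}\qquad G(\lambda)=-\phi(\mu)-\tfrac\sigma2\|v\|^2.\tag{5.4}$$

If $\sigma M<\rho_J$, these answers depend only on the restriction of $\phi$ to the ball of radius $\rho_J$ about $\lambda$.

A method making fewer than $K$ calls thus defines a rule as in Lemma 5.4, with its output multiplier as $\lambda^K$. Take $\phi$ from that lemma, and then take $H\ge\sigma M+\max\{R,\|\lambda^1\|,\dots,\|\lambda^K\|\}$. By (5.4), a minimizer $\lambda^*$ of $\phi$ gives the saddle point $(0,\lambda^*)$. So (1.2) holds.

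For 1), take $\sigma=0$ and $J=\lfloor\log_8(2\epsilon R/(5\delta))\rfloor\ge1$, so that $\delta\le\delta_J$. By (2.1) and (5.4), the residual of a correct output belongs to

$$\{u:\|u\|\le\epsilon,\ \phi(\mu)\ge\phi(\lambda^K)+u^\top(\mu-\lambda^K)-\delta\ \text{ for all }\|\mu\|\le H\}.$$

These sets are compact and decrease with $H$. Their intersection is empty by Lemma 5.4, so the set is empty for large $H$. Hence at least $K$ calls are necessary.

For 2) with $\kappa\ge1$, take $\sigma=1/L$ and $J=1+\lfloor\log_{16}\kappa\rfloor$. Then

$$\frac{\sigma M}{\rho_J}\le\frac{8^{J+1}J^2}{180^2\kappa}\le\frac{128J^22^{-J}}{180^2}<1,\qquad2\sigma M^2<2M\rho_J\le\delta_J.$$

The residual of an $(\epsilon,0)$-saddle point with multiplier $\lambda^K$ is the vector $v$ in (5.4). By Lemma 2.3 2), it lies in $\partial_{\delta_J}\phi(\lambda^K)$, so its norm exceeds $\epsilon$. Again at least $K$ calls are necessary.

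For $\kappa<1$, apply the preceding case with $M$ replaced by $\kappa^{1/4}M$. This changes $\kappa$ to $1$, and $\epsilon\le\kappa^{1/4}M/180$ is exactly the assumption $\epsilon\le LR/180^4$. □

Theorems 3.1, 4.1 and 5.1, together with Lemma 2.2, establish (1.3) and (1.4).

## 6. Stationary points of Lipschitz convex functions

Let $\phi:\Re^m\to\Re$ be convex and $M$-Lipschitz, with a minimizer of norm at most $R$. In this section a call returns a value and a subgradient of $\phi$.

A point $\lambda$ is *$(r,\epsilon)$-Goldstein stationary* [7] if some convex combination of subgradients, taken within distance $r$ of $\lambda$, has norm at most $\epsilon$. A stronger requirement is that $\lambda$ be within distance $r$ of a point having a subgradient of norm at most $\epsilon$. Both notions are studied for convex functions in [11], where the upper bounds are polynomial in $R/r$.

**Theorem 6.1.** *Let $0<\epsilon\le M/180$. For the above class of functions, the deterministic dimension-free complexities are as follows.*

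1) *If $0<r\le R\epsilon^2/M^2$, both stationarity problems have complexity $\Theta(M^2\epsilon^{-2}\log^2(R/r))$.*
2) *If $\nabla\phi$ is also $L$-Lipschitz and $\epsilon\le LR/180^4$, the complexity of finding $\lambda$ with $\|\nabla\phi(\lambda)\|\le\epsilon$ is given by (1.4).*

*Proof.* The proofs in Sections 3 and 4 use neither the closedness of $\mathcal X$ nor the values of $f$ outside $\mathcal X$. They use strong convexity only through Lemma 2.1. They therefore apply to the equality-constrained problem with $A=I$, $b=0$, $f(x)=\phi^*(-x)$ and $\mathcal X=-\operatorname{dom}\phi^*$, where $\phi^*$ is the conjugate function. Here $-G=\phi$, and a subgradient at $\lambda$ provides $-x(\lambda)$. This gives the upper bounds in 2).

For 1), Theorem 3.1 and (2.1) give $u\in\partial_{\epsilon r/2}\phi(\lambda)$ with $\|u\|\le\epsilon/2$ after $O(M^2\epsilon^{-2}\log^2(R/r))$ calls. By Lemma 2.3 3), $\lambda$ meets the stronger requirement.

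Conversely, by Lemma 2.3 2), a Goldstein stationary point has a vector of norm at most $\epsilon$ in $\partial_{2Mr}\phi(\lambda)$. For $\delta=2Mr$, we have $\epsilon R/\delta\ge\frac12\sqrt{R/r}\ge90$. So Lemma 5.4, with $J$ chosen as in the proof of Theorem 5.1 1), gives the lower bound in 1).

For the lower bounds in 2), use the Moreau envelope with parameter $1/L$ of the function constructed in the proof of Theorem 5.1 2). It is $M$-Lipschitz, has an $L$-Lipschitz gradient, and has the same minimizers as that function. Its value and gradient are $-G(\lambda)$ and $v$ in (5.4), so the same argument applies. □

## 7. Conclusions and future work

For linearly constrained convex minimization over a bounded set, we have determined the deterministic dimension-free number of Lagrangian minimizations needed to find an approximate saddle point, in the ranges stated with (1.3) and (1.4). The accelerated rate is optimal while $LR\epsilon^3/M^4$ is bounded. Beyond this threshold, the strong convexity modulus costs exactly a squared logarithm, and it need not be known.

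Three limitations remain. The lower bounds use an adaptive adversary, and we do not know whether randomization can reduce the power of the logarithm. They also require a large dimension. Finally, our methods solve auxiliary cone programs and have large constants, and we have not tested them numerically. It would be interesting to attain the same bounds with steps as cheap as those of the classical Uzawa method.
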